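# A SHORT CONVERGENCE PROOF OF A GRADIENT BASED METHOD FOR THE $L_2$-$L_{1/2}$ MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wu, Sun and Li proposed a gradient based method with a nonmonotone line search for the $L_2$-$L_{1/2}$ minimization problem. They proved that it either stops at a stationary point or generates a sequence all of whose limit points are stationary. We give a short, self-contained proof of this theorem, for the same algorithm and with no added assumption. Apart from one directional derivative, the proof uses only continuity and compactness. It needs no Lipschitz estimate, no mean value theorem, and no prior proof that the steps tend to zero. With a rescaled direction, the same proof covers any $L_p$ penalty with $0<p<1$ and any continuously differentiable loss that is bounded below.

**Key words:** *compressive sensing, $L_2$-$L_{1/2}$ minimization, nonmonotone line search, global convergence*

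**Mathematics Subject Classification:** *90C26, 90C30, 65K05*

## 1 Introduction

Compressive sensing [3, 6] aims to recover a sparse signal $x\in R^n$ from measurements $b=Ax$, where $A\in R^{m\times n}$ has fewer rows than columns. Minimizing the number of nonzero entries under such constraints is NP-hard [11], so this number is usually replaced by a continuous penalty. A popular choice leads to the $L_2$-$L_{1/2}$ minimization problem

$$\min_{x\in R^n} f(x)\triangleq L(x)+\rho\sum_{i=1}^n|x_i|^{1/2},\qquad L(x)\triangleq\frac12\|Ax-b\|^2, \tag{1.1}$$

where $\rho>0$ and $\|\cdot\|$ is the Euclidean norm. The function $f$ is continuous, but it is neither convex nor locally Lipschitz.

Several iterative methods are available for (1.1). Chen, Xu and Ye [4] combined a smoothing gradient method with orthogonal matching pursuit. Xu, Chang, Xu and Zhang [14] used half thresholding. Wu, Sun and Li [13] wrote the first order condition as a nonsmooth equation $h(x)=0$ and searched along $-h(x)$, using Barzilai–Borwein trial steps [2] and the nonmonotone rule of Grippo, Lampariello and Lucidi [8]. Their main result [13, Theorem 3.4] is that the method either stops at a zero of $h$ or has only zeros of $h$ as limit points.

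The proof in [13], the only one known to us, has two stages. The first shows that the steps tend to zero. It follows [8] in carrying two limits backward through the memory of the line search by induction, and it needs a further argument because the acceptance test has a denominator that may tend to zero. The second stage treats vanishing steplengths by the mean value theorem and a passage to the limit in a sum of singular quotients.

The backward induction remains in use, for example in the recent work of Jia and Wang [9, Proposition 4.1] and of Liu, Mordukhovich and Shen [10, Lemma 3.7]. A different route was taken by Dai [5] for smooth functions with a Lipschitz gradient. He showed that the gradient norm grows by at most a fixed factor per iteration, so that its smallness propagates forward. Azmi and Bernreuther [1, Lemma 3 and Theorem 1] argued in the same way for forward-backward splitting with a convex nonsmooth term. This route rests on a Lipschitz bound for the residual and a uniform lower bound for the steplengths, and its hypotheses exclude (1.1).

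The purpose of this paper is to prove the theorem of [13] without either of the two stages and without such bounds. We use two observations.

1. Near a nonstationary point, a fixed interval of steplengths is accepted, and backtracking cannot jump over it. Hence the new function value lies a fixed amount below the reference value.
2. If a subsequence of iterates converges to a stationary point, then the subsequence of their successors converges to the same point.

The first observation adapts to variable backtracking factors a continuity argument known for the monotone Armijo rule; see Polak [12] and Fliege and Svaiter [7]. The second is a qualitative form of the forward propagation in [1, 5]. Our contribution is to combine them so that the singularity of the penalty plays no role in the limiting argument.

Section 2 recalls the function $h$ and proves its descent property. Section 3 states the method and proves its global convergence. Section 4 applies the same proof to $L_p$ penalties. No cited result is used in any proof.

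## 2 Preliminaries

Let $\nabla_iL$ be the $i$th partial derivative of $L$, and let $\operatorname{mid}$ denote the median of three real numbers. Following [13], define $h:R^n\to R^n$ by

$$h_i(x)=\operatorname{mid}\left\{2|x_i|^{1/2}\nabla_iL(x)-\rho,\ \ x_i,\ \ 2|x_i|^{1/2}\nabla_iL(x)+\rho\right\},\quad i=1,\dots,n, \tag{2.1}$$

and call $x$ *stationary* if $h(x)=0$. The function $h$ is continuous, and $h_i(x)=0$ whenever $x_i=0$. In particular, $h(x)\ne0$ implies $x\neq0$. Therefore

$$\theta(x)\triangleq\frac{\|h(x)\|^2}{\mu(x)},\qquad\text{where}\quad \mu(x)\triangleq\max_{1\le i\le n}2|x_i|^{1/2}, \tag{2.2}$$

is positive and continuous on the open set $U\triangleq\{x:h(x)\neq0\}$.

The next proposition is the descent property of [13, Proposition 2.2], stated with a strict inequality. We prove it in full, using the same componentwise inequality as [13].

**Proposition 2.1.** *Let $\gamma\in(0,1)$ and $x\in U$. Then for all sufficiently small $t>0$,*

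$$f(x-th(x))<f(x)-\gamma t\,\theta(x). \tag{2.3}$$

*Proof.* Write $h_i=h_i(x)$. For $x_i\ne0$, put $g_i=2|x_i|^{1/2}\nabla_iL(x)+\rho\operatorname{sign}(x_i)$.

If $x_i>0$, then $h_i=\operatorname{mid}\{g_i-2\rho,\,x_i,\,g_i\}$, so either $h_i=g_i$ or $0<x_i\le h_i\le g_i$. If $x_i<0$, then $h_i=\operatorname{mid}\{g_i,\,x_i,\,g_i+2\rho\}$, so either $h_i=g_i$ or $g_i\le h_i\le x_i<0$. In every case $g_ih_i\ge h_i^2$.

The zero components of $x$ stay zero along the line $x-th(x)$. Hence $\varphi(t)=f(x-th(x))$ is differentiable at $t=0$, and

$$\varphi'(0)=-\sum_{x_i\ne0}\frac{g_ih_i}{2|x_i|^{1/2}}\le-\sum_{x_i\neq0}\frac{h_i^2}{\mu(x)}=-\theta(x)<-\gamma\theta(x).$$

This gives (2.3). $\square$

## 3 The Gradient Based Method and Its Convergence

The following method is Algorithm 3.1 of [13], written in the notation (2.2).

**Algorithm 3.1** (Wu, Sun and Li). Choose $x^0\ne0$, an integer $M\ge0$, and numbers $\gamma\in(0,1)$, $0<\sigma_1<\sigma_2<1$, $0<\lambda_{\min}<\lambda_{\max}<\infty$ and $\lambda_0\in[\lambda_{\min},\lambda_{\max}]$. For $k=0,1,\dots$, do the following.

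**Step 1.** Stop if $h(x^k)=0$. Otherwise, form the reference value
$$F_k\triangleq\max_{0\le j\le\min(k,M)}f(x^{k-j}).$$

**Step 2.** Start from $\lambda=\lambda_k$. As long as the test
$$f(x^k-\lambda h(x^k))\le F_k-\gamma\lambda\,\theta(x^k) \tag{3.1}$$
fails, replace $\lambda$ by any number in $[\sigma_1\lambda,\sigma_2\lambda]$. Denote the accepted value by $\alpha^k$, and put $x^{k+1}=x^k-\alpha^kh(x^k)$.

**Step 3.** With $s^k=x^{k+1}-x^k$ and $y^k=h(x^{k+1})-h(x^k)$, put
$$\lambda_{k+1}=\begin{cases}\min\left\{\lambda_{\max},\max\left\{\lambda_{\min},\langle s^k,y^k\rangle/\|y^k\|^2\right\}\right\},&\text{if }\langle s^k,y^k\rangle>0,\\ \lambda_{\max},&\text{otherwise.}\end{cases}$$

**Remark 3.2.** (i) Since $f(x^k)\le F_k$, any $t$ satisfying (2.3) at $x=x^k$ passes the test (3.1). As $\sigma_2<1$, Proposition 2.1 shows that Step 2 terminates.

(ii) Step 3 ensures $\lambda_k\in[\lambda_{\min},\lambda_{\max}]$, so $0<\alpha^k\le\lambda_{\max}$. We use nothing else about Step 3.

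(iii) By (3.1), $f(x^{k+1})\le F_k$, and hence $0\le F_{k+1}\le F_k$. Thus $\{F_k\}$ converges if the algorithm does not stop. Moreover, $\{x^k\}$ is bounded, because $\rho|x_i^k|^{1/2}\le f(x^k)\le F_0$.

We first show that the decrease is uniform near each nonstationary point.

**Lemma 3.3.** *If $h(z)\ne0$, then there are a neighborhood $V$ of $z$ and a constant $c>0$ such that*

$$F_k-f(x^{k+1})\ge c\qquad\text{whenever }x^k\in V.$$

*Proof.* By Proposition 2.1, there is $\tau\in(0,\lambda_{\min}]$ such that (2.3) holds at $x=z$ for all $t$ in the compact interval $J=[\sigma_1\tau,\tau]$. Inequality (2.3) is strict, and both sides are continuous in $(x,t)\in U\times J$. So $z$ has a neighborhood $V\subset U$ such that (2.3) holds on $V\times J$ and $\theta\ge\theta(z)/2$ on $V$.

Let $x^k\in V$. Then every trial value in $J$ is accepted. The first trial value is at least $\tau$, and a rejected value larger than $\tau$ is replaced by one larger than $\sigma_1\tau$. The search therefore never passes below $J$, that is, $\alpha^k\ge\sigma_1\tau$. By (3.1), we may take $c=\gamma\sigma_1\tau\,\theta(z)/2$. $\square$

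We can now prove the main theorem of [13].

**Theorem 3.4.** *Let $A\in R^{m\times n}$, $b\in R^m$ and $\rho>0$ be arbitrary. Then Algorithm 3.1 either stops at a zero of $h$, or generates an infinite sequence $\{x^k\}$ with $h(\bar x)=0$ at each of its limit points $\bar x$.*

*Proof.* The algorithm stops only at a zero of $h$. So let $\{x^k\}$ be infinite, and let $x^k\to\bar x$ along an infinite index set $K\subset\{M,M+1,\dots\}$. All limits below are taken along $K$.

For each $k\in K$, there is $j\in\{0,\dots,M\}$ with $F_{k+1}=f(x^{k-j+1})$. Since $j$ takes finitely many values and the iterates are bounded, we may shrink $K$ so that $j$ is independent of $k$ and $x^{k-j}$ converges to some $z$. Since $\{F_k\}$ converges,

$$F_{k-j}-f(x^{k-j+1})=F_{k-j}-F_{k+1}\to0 .$$

Lemma 3.3 therefore forces $h(z)=0$.

Now $h$ is continuous and the steplengths are bounded, so $x^{k-i}\to z$ implies

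$$x^{k-i+1}=x^{k-i}-\alpha^{k-i}h(x^{k-i})\to z .$$

Starting from $x^{k-j}\to z$ and applying this $j$ times, we get $x^k\to z$. Hence $\bar x=z$ and $h(\bar x)=0$. $\square$

**Remark 3.5.** If $\{x^k\}$ is infinite, then its boundedness, the continuity of $h$ and Theorem 3.4 give $h(x^k)\to0$. Consequently $x^{k+1}-x^k\to0$. Thus [13, Lemma 3.3], which takes up the longest part of the original proof, becomes a consequence of the theorem.

## 4 Application to $L_p$ Regularized Minimization

Neither the exponent $1/2$ nor the quadratic form of $L$ is essential above. Consider the problem

$$\min_{x\in R^n}f(x)\triangleq L(x)+\rho\sum_{i=1}^n|x_i|^p. \tag{4.1}$$

**Corollary 4.1.** *Let $0<p<1$ and $\rho>0$, and let $L:R^n\to R$ be continuously differentiable and bounded below. Replace $2|x_i|^{1/2}$ by $w_i(x)=|x_i|^{1-p}/p$ in (2.1) and (2.2). Then the conclusion of Theorem 3.4 holds for Algorithm 3.1 applied to (4.1).*

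*Proof.* The new function $h$ is continuous, and $h_i(x)=0$ whenever $x_i=0$. For $x_i\ne0$, the $i$th partial derivative of $f$ is $g_i/w_i(x)$, where $g_i=w_i(x)\nabla_iL(x)+\rho\operatorname{sign}(x_i)$. So the proof of Proposition 2.1 holds with $w_i(x)$ in place of $2|x_i|^{1/2}$.

In Remark 3.2(iii), we now have $\inf L\le F_{k+1}\le F_k$ and $\rho|x_i^k|^p\le F_0-\inf L$. Hence $\{F_k\}$ converges and $\{x^k\}$ is bounded, as before. The proofs of Lemma 3.3 and Theorem 3.4 apply unchanged. $\square$
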